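# The stationary points of the penalized canonical likelihood of high-dimensional elliptical copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the penalized rank-based likelihood of an elliptical copula whose dimension $q$ may be an arbitrarily large power of the sample size $n$. The loss is nowhere convex once $q\ge 2n$. For a class of normal scale mixtures that contains every Student copula, we show that it still satisfies a restricted strong convexity inequality on the whole set of well-conditioned correlation matrices. Every stationary point then attains the minimax rate $\sqrt{k_0\ln q/n}$, whatever the number $k_0$ of nonzero correlations. For the SCAD and MCP penalties, under row sparsity and conditions on the signal and the information matrix, there is exactly one stationary point, and it is the oracle estimator. Both conclusions fail for a contaminated Gaussian copula.

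**Keywords** Elliptical copulas · Non-convex likelihood · Oracle property · Pseudo-observations · Restricted strong convexity

## 1 Introduction

Elliptical copulas, and the Student copula above all, are common models for the dependence among many variables when joint extremes matter. Their main parameter is a $q\times q$ correlation matrix. It is often fitted by canonical maximum likelihood (Genest et al. 1995), in which ranks stand in for the unknown margins. When the correlations outnumber the observations, a sparsity penalty is added. The resulting program is not convex, and an algorithm can only be expected to return a stationary point. One therefore wants to know whether all stationary points are good estimators.

Poignard and Fermanian (2022) addressed this question with the restricted strong convexity (RSC) method of Loh and Wainwright (2015, 2017). For elliptical copulas, they verify RSC on a data-dependent set, with a curvature constant that carries a factor $q^{-3}$. That set is empty when $q>n$. Their general bound on the effect of pseudo-observations also grows polynomially with the number of parameters. Fermanian and Poignard (2024) give an asymptotic theory for suitable sequences of minimizers.

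Related work does not fill the gap. For Gaussian data, Lam and Fan (2009) show that one good local minimizer exists when $q$ and the number of nonzero entries are both of smaller order than $n$. Bien and Tibshirani (2011) study the computation of this estimator, and Das et al. (2026) obtain local results for general losses. Zwiernik et al. (2017) locate a region of convexity of the Gaussian loss, which is useful when $n$ exceeds a multiple of $q$. Many elliptical losses are geodesically convex (Wiesel 2012), but the unit diagonal and the entrywise penalty are not, and algorithms for convex constraints generally guarantee only stationarity (Sun et al. 2016). Thresholding transformed Kendall's taus gives minimax rates (Jurczak 2014). That method does not use the likelihood, and its output need not be positive definite.

We answer the question in the high-dimensional regime, for normal scale mixtures whose log-scale has a positive log-concave density, under a mild negative moment condition. There are four results.

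1. The loss satisfies RSC on all well-conditioned correlation matrices, with a dimension-free curvature. Its gradient at the true value is of order $\sqrt{\ln q/n}$, as if the margins were known (Theorem 1).
2. Every stationary point has the minimax rate, with no bound on the number of nonzero correlations (Theorem 2).
3. For SCAD and MCP, under further conditions, the oracle estimator is the only stationary point (Theorem 3).
4. Some condition on the mixing law is needed: a contaminated Gaussian copula has local minimizers at distance of order $\sqrt q$ from the true value (Proposition 1).

Section 2 describes the framework, states the theorems and identifies the source of the curvature. Section 3 treats particular families. The longer proofs are in the Appendix.

## 2 Penalized canonical likelihoods in high dimension

### 2.1 Elliptical copula models

Let $z\sim N(0,\Sigma_0)$, where $\Sigma_0$ is a correlation matrix with inverse $\Omega_0$. Let $\sigma>0$ be independent of $z$, with a known law. The vector $y=\sigma z$ has density $(\det\Sigma_0)^{-1/2}\psi(y'\Omega_0y)$ and marginal cdf $F$, where

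$$\psi(r)=\mathrm E\big[(2\pi\sigma^2)^{-q/2}e^{-r/(2\sigma^2)}\big],\qquad F(t)=\mathrm E\,\Phi(t/\sigma).$$

We observe $n$ i.i.d. vectors with the copula of $y$ and unknown continuous margins. Only their coordinatewise ranks $R_{ik}$ are used, so we may take these to be the ranks of i.i.d. copies $y_i=\sigma_iz_i$. The pseudo-observations and their scores are

$$\hat U_{ik}=R_{ik}/(n+1),\qquad \hat y_{ik}=F^{-1}(\hat U_{ik}).$$

For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For a matrix $B$ with columns $B_j$, we write $\|B\|_F$ and $\|B\|_{op}$ for the Frobenius and spectral norms, and

$$\|B\|_1=\sum_{j,k}|B_{jk}|,\qquad \|B\|_\infty=\max_{j,k}|B_{jk}|,\qquad |||B|||=\max_j|B_j|_1 .$$

The matrix $B_{\mathcal B}$ keeps the entries indexed by $\mathcal B$ and is zero elsewhere, and $\langle A,B\rangle=\operatorname{tr}(A'B)$.

### 2.2 The optimization program

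Up to a term free of $\Sigma$, minus twice the average copula log-likelihood is

$$\mathbb G_n(\Sigma)=\ln\det\Sigma-\frac2n\sum_{i=1}^n\ln\psi(\hat y_i'\Sigma^{-1}\hat y_i).$$

With $u=-2\psi'/\psi$, its gradient is

$$\nabla\mathbb G_n(\Sigma)=\Sigma^{-1}\{\Sigma-S_n(\Sigma)\}\Sigma^{-1},\qquad S_n(\Sigma)=\frac1n\sum_{i=1}^nu(\hat y_i'\Sigma^{-1}\hat y_i)\,\hat y_i\hat y_i'. \tag{1}$$

Fix any $\kappa\ge2$, and let $\Theta$ be the convex set of correlation matrices with spectrum in $[1/\kappa,\kappa]$. The program is

$$\min_{\Sigma\in\Theta}\Big\{\mathbb G_n(\Sigma)+\sum_{j\ne k}p(\lambda,\Sigma_{jk})\Big\}. \tag{2}$$

A matrix $\hat\Sigma\in\Theta$ is *stationary* if

$$\langle\nabla\mathbb G_n(\hat\Sigma)+\Pi,\Sigma-\hat\Sigma\rangle\ge0\quad\text{for all }\Sigma\in\Theta \tag{3}$$

for some $\Pi$ such that, for $j\ne k$, $\Pi_{jk}=p'(\lambda,\hat\Sigma_{jk})$ when $\hat\Sigma_{jk}\ne0$ and $|\Pi_{jk}|\le\lambda$ otherwise. This covers all local minimizers, including those on the boundary of $\Theta$.

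A lower bound on the spectrum is needed when $q>n$. Indeed, $\sum_i\hat y_i\hat y_i'$ is then a multiple of a singular correlation matrix $\Sigma_\sharp$, and $\mathbb G_n((1-t)\Sigma_\sharp+tI)\to-\infty$ as $t\downarrow0$.

The spectral bounds do not restore convexity. If $q\ge2n\ge8$, a dimension count gives, at every $\Sigma$, a symmetric $\Delta\ne0$ with zero diagonal such that $\Delta\Sigma^{-1}\hat y_i=0$ for all $i$. In this direction only $\ln\det$ varies, so the loss is strictly concave.

### 2.3 Assumptions on the model and the regularizer

**Assumption 1** The variable $\ln\sigma$ has a positive log-concave density on $\mathbb R$, and $\mathrm E\,\sigma^{-m}<\infty$ for some $m>2$.

**Assumption 2** The spectrum of $\Sigma_0$ lies in $[2/\kappa,\kappa/2]$. For some constant $K\ge3$, we have $|||\Omega_0|||\le K$ and $n^{1/2}\le q\le n^K$.

**Assumption 3** The penalty is $\mu$-amenable (Loh and Wainwright 2017). That is, $p(\lambda,\cdot)$ is even, vanishes at zero, is differentiable elsewhere and has right derivative $\lambda$ at zero. On $(0,\infty)$ it is nondecreasing and $p(\lambda,t)/t$ is nonincreasing. Finally, $p(\lambda,t)+\mu t^2/2$ is convex.

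The condition $q\ge n^{1/2}$ says that the number of parameters is at least of order $n$. The LASSO, SCAD and MCP satisfy Assumption 3. We set

$$\delta=\sqrt{\ln q/n},\qquad \bar s=n^{1/2-1/K},\qquad \mathcal A=\{(j,k):j\ne k,\ \Sigma_{0,jk}\ne0\},\qquad k_0=|\mathcal A| .$$

The last assumption is used only in Theorem 3. Let

$$\mathcal J(D)=\Omega_0D\Omega_0-q^{-1}\operatorname{tr}(\Omega_0D)\,\Omega_0 .$$

**Assumption 4** The set $\mathcal A$ has at most $s\le\bar s$ elements in each column. Moreover, $\|D\|_\infty\le K\|\mathcal J(D)_{\mathcal A}\|_\infty$ for every symmetric $D$ supported on $\mathcal A$.

The second part bounds the inverse information on the support, as in Ravikumar et al. (2011). It is not an incoherence condition. It holds, for instance, if $|||\Omega_0-I|||\le1/3$ and $K\ge9$.

Constants $c,C>0$ may change from line to line. They depend only on $\kappa$, $K$ and the law of $\sigma$, and subscripts show any further dependence. An event holds *with high probability* if its probability is at least $1-n^{-c}$ for all $n\ge C$. All $o(\cdot)$ terms are uniform over the matrices and indices involved.

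### 2.4 Finite sample results

**Theorem 1** *Under Assumptions 1 and 2, there are constants $\alpha,\varepsilon,C>0$ such that the following statements hold with high probability.*

*(i)* $\|\nabla\mathbb G_n(\Sigma_0)\|_\infty\le C\delta$.

*(ii) Let $\Sigma,\Sigma_1\in\Theta$ be arbitrary with $|||\Sigma_1-\Sigma_0|||\le\varepsilon$, and let $\mathcal B$ be any symmetric index set with at most $\bar s$ elements in each column. Then $\Delta=\Sigma-\Sigma_1$ satisfies*

$$\langle\nabla\mathbb G_n(\Sigma)-\nabla\mathbb G_n(\Sigma_1),\Delta\rangle\ge\alpha\|\Delta\|_F^2-C\delta\|\Delta_{\mathcal B^c}\|_1 . \tag{4}$$

The usual RSC condition gives quadratic growth only for $\|\Delta\|_F\le1$. Inequality (4) is quadratic at every distance, which is why the next theorem needs no bound on $k_0$.

**Theorem 2** *Under Assumptions 1–3, let $\lambda\ge C(1+\mu)\delta$ with $C$ large enough, and set*

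$$k(\lambda)=\sum_{j\ne k}\min(1,|\Sigma_{0,jk}|/\lambda)\le k_0 .$$

*With high probability, every stationary point of (2) satisfies*

$$\|\hat\Sigma-\Sigma_0\|_F\le C\lambda\sqrt{k(\lambda)},\qquad \|\hat\Sigma-\Sigma_0\|_1\le C(1+\mu)\lambda\,k(\lambda).$$

There is no $\ell_1$ side constraint, and $\mu$ need not be smaller than the curvature.

For $\lambda\asymp\delta$ and at most $s$ nonzero correlations per column, Theorem 2 gives $q^{-1}\|\hat\Sigma-\Sigma_0\|_F^2\lesssim s\ln q/n$. This is the Gaussian minimax rate of Cai and Zhou (2012), in their regime $q\ge n^{\beta}$, $\beta>1$, with $1\le s\le\bar s$. Their least favourable matrices are diagonally dominant correlation matrices. Their lower bound applies here because our data can be simulated from a Gaussian sample.

**Theorem 3** *Under Assumptions 1–4, suppose that $p'(\lambda,t)=0$ for $t\ge\gamma\lambda$, as for SCAD and MCP. Suppose also that, with $C$ large enough,*

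$$\lambda\ge C(1+\mu)\delta,\qquad \min_{(j,k)\in\mathcal A}|\Sigma_{0,jk}|\ge(\gamma+C)\lambda .$$

*With high probability, (2) has exactly one stationary point $\hat\Sigma$. It is the oracle estimator, namely the unique minimizer of $\mathbb G_n$ among the matrices of $\Theta$ with off-diagonal support contained in $\mathcal A$. Its off-diagonal support equals $\mathcal A$, and*

$$\|\hat\Sigma-\Sigma_0\|_\infty\le C\delta,\qquad \|\hat\Sigma-\Sigma_0\|_{op}\le Cs\delta .$$

Thus any algorithm whose limit points are stationary converges to the oracle estimator, from any starting value.

### 2.5 Discussion

The proofs start from the following properties of the weights. Put $h(r)=ru(r)$.

**Lemma 1** *Under Assumption 1:*

*(i) $u$ is positive and nonincreasing, and $h$ is nondecreasing. Hence $u(tr)/u(r)$ lies between $1$ and $1/t$.*

*(ii) $|h(r)-q|\le C_b$ whenever $1/b\le r/q\le b$.*

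*(iii) $u(y'\Omega_0y)\,yy'=\mathrm E[zz'\mid y]$.*

*(iv) $F(t)\{1-F(t)\}\le C(1+|t|)F'(t)$ for all $t$.*

**Proof** Bayes' formula gives $u(y'\Omega_0y)=\mathrm E[\sigma^{-2}\mid y]$, which proves (iii). The function $\psi$ is a Laplace transform, so it is log-convex and $u$ is nonincreasing.

Let $f_q$ be the density of $\ln(y'\Omega_0y/q)=\ln\sigma^2+\ln(\chi_q^2/q)$. It is a convolution of log-concave densities, and so it is log-concave. Since $f_q(t)\propto e^{qt/2}\psi(qe^t)$,

$$2(\ln f_q)'(t)=q-h(qe^t).$$

Thus $h$ is nondecreasing. On each compact set, $f_q$ is bounded above and away from zero, uniformly in $q$. A concave function bounded on an interval has bounded slope on any smaller interior interval. This gives (ii).

Likewise, $\ln\sigma+\ln|z_k|$ has a log-concave density and therefore a nondecreasing hazard rate. So $tF'(t)/\{1-F(t)\}\ge c$ for $t\ge1$. Symmetry and the bound $F'\ge F'(1)$ on $[-1,1]$ give (iv). □

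The monotonicity conditions in (i) are classical in M-estimation of scatter (Maronna 1976; Kent and Tyler 1991), and (iii) is the E-step of Dempster et al. (1977).

Part (ii) shows the main obstacle. For large $q$ the weights are close to $q/r$, those of the scale-invariant loss of Tyler (1987). Unlike the Gaussian loss, $\mathbb G_n$ is therefore almost flat along the ray through $\Sigma_0$. Dimension-free curvature must come from the unit diagonal. The next inequality isolates the term that provides it.

**Lemma 2** *Let $\Sigma,\Sigma_1\in\Theta$ have inverses $\Omega,\Omega_1$. Put $\Delta=\Sigma-\Sigma_1$ and $u_i=u(\hat y_i'\Omega_1\hat y_i)$. Under Assumption 1, for any nonzero vectors $\hat y_i$,*

$$\langle\nabla\mathbb G_n(\Sigma)-\nabla\mathbb G_n(\Sigma_1),\Delta\rangle\ge T_1-T_2+\kappa^{-7}T_3,$$

*where*

$$T_1=\frac1n\sum_iu_i|\Omega^{1/2}\Delta\Omega_1\hat y_i|^2,\qquad T_2=\operatorname{tr}(\Omega_1\Delta\Omega\Delta),\qquad T_3=\frac1n\sum_iu_i\operatorname{dist}^2(\Delta\Omega_1\hat y_i,\mathbb R\hat y_i).$$

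**Proof** The term $\ln\det$ contributes $\operatorname{tr}\{(\Omega-\Omega_1)\Delta\}=-T_2$. For one observation $y$, set

$$r_1=y'\Omega_1y,\qquad r=y'\Omega y,\qquad r_2=y'\Omega\Sigma_1\Omega y,\qquad t=r/r_1\ge\kappa^{-2}.$$

Its contribution is $u(r)(r_2-r)+u(r_1)\,y'\Omega_1\Delta\Omega_1y$. As $h$ is nondecreasing,

$$u(r)(r_2-r)=u(r)(r_2-r^2/r_1)+h(r)(t-1)\ge u(r)(r_2-r^2/r_1)+u(r_1)(r-r_1).$$

The identity $\Omega-\Omega_1+\Omega_1\Delta\Omega_1=\Omega_1\Delta\Omega\Delta\Omega_1$ now produces $T_1$. For the remaining term,

$$r_2-r^2/r_1=|\Sigma_1^{1/2}(\Omega-t\Omega_1)y|^2\ge\kappa^{-3}|(1-t)y-t\Delta\Omega_1y|^2\ge\kappa^{-3}t^2\operatorname{dist}^2(\Delta\Omega_1y,\mathbb Ry).$$

Finally, $t^2u(r)\ge\min(t,t^2)u(r_1)\ge\kappa^{-4}u(r_1)$. □

In the Appendix we show that $T_1$ compensates $T_2$ up to the tolerance in (4), and that $T_3$ supplies the curvature. For $T_3$, the point is that $\Delta_{jj}=0$ makes the $j$th coordinate of $\Delta\Omega_0z$ independent of $z_j$. The vector $\Delta\Omega_0z$ therefore cannot stay nearly parallel to $z$.

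## 3 Application to some copula families

### 3.1 Student and generalized hyperbolic copulas

Suppose that $\sigma^2$ has a density proportional to $t^{a-1}\exp\{-(\chi/t+\omega t)/2\}$, with $\chi,\omega\ge0$. The log-density of $\ln\sigma^2$ is $ax-(\chi e^{-x}+\omega e^x)/2$ plus a constant, which is concave. The moment condition holds if $\chi>0$, or if $\chi=0$ and $a>1$. This proves the following.

**Corollary 1** *Assumption 1 holds for the Student copula with any $\nu>0$ degrees of freedom, including the Cauchy copula. It also holds for the symmetric hyperbolic and normal inverse Gaussian copulas, and for symmetric variance-gamma copulas with shape larger than one. Theorems 1–3 therefore apply to these models under their remaining assumptions.*

### 3.2 Contaminated Gaussian copulas

Poignard and Fermanian (2022) consider all normal scale mixtures. Theorems 1–3 do not extend to that whole class. For $\Sigma_0=I$, Theorem 2 says that $I$ is the only stationary point. The next example is far from this.

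**Proposition 1** *Let $\sigma=1$ with probability $0.99$ and $\sigma=10$ otherwise. Take $\Sigma_0=I$, $\kappa\ge20$, $q=10\lceil\sqrt n\rceil$, and a penalty satisfying Assumption 3 with $\lambda=O(\delta)$. With probability tending to one, (2) has a local minimizer with $\|\hat\Sigma-I\|_F\ge3\sqrt q/\kappa$.*

**Proof** Put $g(x)=\min(x,\,x/100+\ln100)$ and $m(\Sigma)=q^{-1}\operatorname{tr}\Sigma^{-1}$. Uniformly in $r$,

$$-2\ln\psi(r)=q\ln(2\pi)+q\,g(r/q)+O(1).$$

We have $\mathrm E(\hat y_{11}-y_{11})^2\to0$, because $\hat y_{11}\to y_{11}$ almost surely and the second moments converge. Combining this with inequality (5) below and $\delta\sqrt q\to0$ gives

$$\sup_{\Sigma\in\Theta}\frac1n\sum_i\big|q^{-1}\hat y_i'\Sigma^{-1}\hat y_i-\sigma_i^2m(\Sigma)\big|=o_P(1).$$

The penalty is at most $\lambda\kappa q^{3/2}=o(q)$, and $g$ is Lipschitz. So, up to a constant and a uniform $o_P(1)$ term, the criterion divided by $q$ equals

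$$q^{-1}\ln\det\Sigma+\Psi(m(\Sigma)),\qquad \Psi(m)=0.99\,g(m)+0.01\,g(100m).$$

To the right of $m_0=\ln(100)/0.99\approx4.652$, the function $\Psi$ has slope $0.0199$. On the set $\{m(\Sigma)=m_0\}$, Jensen's inequality gives $q^{-1}\ln\det\Sigma\ge-\ln m_0>-1.54$.

Let $\Sigma_*\in\Theta$ be block diagonal, with $10\times10$ blocks of constant correlation $0.95$. Each block has the eigenvalue $9.55$ once and $0.05$ nine times. Hence $m(\Sigma_*)\approx18.01$ and $q^{-1}\ln\det\Sigma_*<-2.47$. The limiting criterion at $\Sigma_*$ is below $\Psi(m_0)-2.2$.

With probability tending to one, a minimizer of the criterion over the compact set $\Theta\cap\{m\ge m_0\}$ therefore has $m>m_0$. It is then a local minimizer on $\Theta$. The claim follows from $m(\Sigma)-1\le\kappa\|\Sigma-I\|_F/\sqrt q$. □

## Appendix: Proofs

For a matrix $B$ with $q$ rows, set

$$\|B\|_{1,2}=\Big(\sum_j|B_j|_1^2\Big)^{1/2},\qquad \mathcal N(B)=\|B\|_F+\delta\|B\|_{1,2}.$$

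Then $\mathcal N(AB)\le\max(\|A\|_{op},|||A|||)\,\mathcal N(B)$. We use five standard tools. See Ledoux and Talagrand (1991) for the inequalities behind (T1), (T2) and (T5).

**(T1)** An $l$-Lipschitz function of a standard Gaussian vector has variance at most $l^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2l^2)}$.

**(T2)** Let $V$ have $N\ge n/2$ independent $N(0,\Gamma/N)$ rows in $\mathbb R^q$. Chevet's inequality gives
$$\mathrm E\sup_{x\ne0}\frac{|Vx|}{|x|+\delta|x|_1}\le C\|\Gamma\|_{op}^{1/2}.$$
The supremum also bounds $\|VB\|_F/\mathcal N(B)$ for every $B$.

**(T3)** (Raskutti et al. 2010) Let $V$ have $N$ independent $N(0,\Gamma)$ rows, in dimension at most $q$. With probability at least $1-Ce^{-cN}$, for all $x$,
$$|Vx|\ge\tfrac14\sqrt N\,|\Gamma^{1/2}x|-9\big(\max_k\Gamma_{kk}\ln q\big)^{1/2}|x|_1 .$$

**(T4)** (Bernstein) With probability at least $1-q^{-5}$, an average of $n$ i.i.d. variables in $[0,B]$ is at most twice its mean plus $CB\delta^2$. With the same probability, an average of $n$ i.i.d. variables with bounded sub-exponential norm is within $C\delta$ of its mean.

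For a sequence indexed by the observations, write $[a]_p=(n^{-1}\sum_i|a_i|^p)^{1/p}$.

**(T5)** For any fixed set $\mathcal T$ of symmetric matrices,
$$\mathrm E\sup_{B\in\mathcal T}\big[z'Bz-\operatorname{tr}(B\Sigma_0)\big]_1\le C\sup_{\mathcal T}\|B\|_F+C\delta\sup_{\mathcal T}\|B\|_1. \tag{5}$$
The first term bounds the mean for each $B$. The second comes from symmetrization, contraction and the bound $\mathrm E\|n^{-1}\sum_i\epsilon_i(z_iz_i'-\Sigma_0)\|_\infty\le C\delta$ for random signs $\epsilon_i$.

### A.1 The effect of the pseudo-observations

We view the scores as a perturbation of the latent Gaussian sample, as Zhao (2026) does for normal scores. Here the scores may have no moments, and the weights couple all the columns. Define

$$\hat z_i=\hat y_i/\sigma_i,\qquad e_i=\hat z_i-z_i,\qquad r_i=y_i'\Omega_0y_i,\qquad \hat r_i=\hat y_i'\Omega_0\hat y_i,\qquad \varrho_i=\hat r_i/r_i-1,$$

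$$x_i=u(r_i)^{1/2}y_i,\qquad \hat x_i=u(\hat r_i)^{1/2}\hat y_i,\qquad I_b=\{i:1/b\le\sigma_i\le b\}.$$

Thus $S_n(\Sigma_0)=n^{-1}\sum_i\hat x_i\hat x_i'$. The symbol $\Lambda$ denotes a power of $\ln n$ that may change from line to line.

**Lemma 3** *With high probability, all the $\hat y_i$ are nonzero and the following hold for all $i$ and $k$.*

*(i) $|\hat x_{ik}|\le\Lambda$, $[\hat x_{\cdot k}]_5\le C$ and $\|S_n(\Sigma_0)-\Sigma_0\|_\infty\le C\delta$.*

*(ii) $z_i'\Omega_0z_i=q(1+o(1))$ and $[\varrho]_{4/3}\le C\delta$. For every symmetric $B$, $[\hat z'B\hat z-z'Bz]_{4/3}\le C\delta\|B\|_1$.*

*(iii) For fixed $b$ and $n\ge C_b$, we have $n^{-1}\sum_{i\in I_b}e_{ik}^2\le C_b\delta^2$. For $i\in I_b$,*
$$|e_{ik}|\le n^{-1/4},\qquad \hat r_i=q\sigma_i^2(1+o(1)),\qquad \sigma_i^2u(\hat r_i)=1+o(1).$$

**Proof** *Step 1: the latent sample.* By Lemma 1(iii), $x_{ik}^2=\mathrm E[z_{ik}^2\mid y_i]$ and $h(r_i)=\mathrm E[z_i'\Omega_0z_i\mid y_i]$. By Jensen's inequality, these variables satisfy the exponential moment bounds of $\chi_1^2$ and $\chi_q^2$. So, with high probability,

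$$z_{ik}^2+x_{ik}^2\le C\ln n,\qquad z_i'\Omega_0z_i=q(1+o(1)),\qquad h(r_i)\le2q,\qquad \sigma_i\ge n^{-1/2+c}.$$

The last bound uses the moment in Assumption 1. Truncation and (T4) give $[z_{\cdot k}]_{20}+[x_{\cdot k}]_{20}\le C$. Since $\mathrm E\,x_ix_i'=\Sigma_0$, (T4) also gives

$$\Big\|n^{-1}\sum_ix_ix_i'-\Sigma_0\Big\|_\infty\le C\delta. \tag{6}$$

*Step 2: single entries.* Put $U_{ik}=F(y_{ik})$ and $V_{ik}=\min(U_{ik},1-U_{ik})$. Given $U_{ik}$, the variable $R_{ik}-1$ is binomial with parameters $(n-1,U_{ik})$. By Bernstein's inequality, with high probability,

$$|\hat U_{ik}-U_{ik}|\le C(\delta V_{ik}^{1/2}+\delta^2)\quad\text{for all }i,k.$$

Lemma 1(iv) implies

$$|\operatorname{arsinh}F^{-1}(t)-\operatorname{arsinh}F^{-1}(t')|\le C\,|\operatorname{logit}t-\operatorname{logit}t'|. \tag{7}$$

Call an entry *regular* if $V_{ik}\ge C_0\delta^2$, for a large constant $C_0$, and *extreme* otherwise. For a regular entry, the logits of $\hat U_{ik}$ and $U_{ik}$ differ by at most $C\delta V_{ik}^{-1/2}$. Hence (7) gives

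$$|\hat y_{ik}-y_{ik}|\le\begin{cases}C\delta&\text{if }|y_{ik}|\le1,\\ C\delta V_{ik}^{-1/2}|y_{ik}|\le|y_{ik}|/2&\text{if }|y_{ik}|>1.\end{cases} \tag{8}$$

In particular, regular entries satisfy

$$|e_{ik}|\le C\delta\,\xi_{ik},\qquad \xi_{ik}:=\sigma_i^{-1}+|z_{ik}|V_{ik}^{-1/2}\le\Lambda/\delta. \tag{9}$$

By (T4), each column has at most $C\ln n$ extreme entries. Let $y_*=F^{-1}(n/(n+1))$, so that $|\hat y_{ik}|\le y_*$ always. For an extreme entry, both $|y_{ik}|$ and $|\hat y_{ik}|$ are at least $F^{-1}(1-C\delta^2)$. By (7), this is at least $y_*/\Lambda$.

Put $\bar\sigma_i=\min(\sigma_i,y_*)$. The bounds for extreme entries, (8) and $\delta=o(\min_i\sigma_i)$ together show that, for all entries,

$$|\hat y_{ik}|\le\Lambda\bar\sigma_i,\qquad\text{and}\qquad |\hat y_{ik}|\ge\bar\sigma_i/\Lambda\ \text{ if }z_{ik}^2\ge1/(4\kappa).$$

In particular, $|e_{ik}|\le\Lambda$. Since $|z_i|^2\ge q/(2\kappa)$, at least $q/\Lambda$ coordinates of each row satisfy $z_{ik}^2\ge1/(4\kappa)$. It follows that

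$$q\bar\sigma_i^2/\Lambda\le\hat r_i\le\Lambda r_i .$$

Lemma 1(i) gives $h(\hat r_i)\le\Lambda h(r_i)\le\Lambda q$. Therefore $\hat x_{ik}^2=h(\hat r_i)\hat y_{ik}^2/\hat r_i\le\Lambda$.

*Step 3: averages.* The variable $V_{ik}$ is uniform on $(0,1/2)$, so Hölder's inequality gives $\mathrm E\,\xi_{ik}^{3/2}\le C$. Apply (T4) to $\min(\xi_{ik},\Lambda/\delta)^{3/2}$ and use (9). The extreme entries add at most $\Lambda/n$ to the average of $|e_{ik}|^{3/2}$. We obtain $[e_{\cdot k}]_{3/2}\le C\delta$. Since $|e_{ik}|\le\Lambda$, this also implies $[\hat z_{\cdot k}]_{20}\le C$.

By Hölder's inequality,

$$[\hat z'B\hat z-z'Bz]_{4/3}\le\sum_{j,k}|B_{jk}|\,[e_{\cdot j}]_{3/2}\,[z_{\cdot k}+\hat z_{\cdot k}]_{12}\le C\delta\|B\|_1 .$$

Taking $B=\Omega_0$, for which $\|B\|_1\le Kq$, completes the proof of (ii).

We have $\sigma_i^2u(r_i)=h(r_i)/(z_i'\Omega_0z_i)\le4$. So, if $|\varrho_i|\le1/2$, Lemma 1(i) gives

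$$|\hat x_{ik}-x_{ik}|\le C(|e_{ik}|+|\varrho_i||z_{ik}|).$$

The other rows form a proportion at most $C\delta^{4/3}$, and on them $|\hat x_{ik}-x_{ik}|\le\Lambda$. Hence

$$[\hat x_{\cdot k}-x_{\cdot k}]_{5/4}\le C[e_{\cdot k}]_{3/2}+C[\varrho]_{4/3}[z_{\cdot k}]_{20}+\Lambda\delta^{16/15}\le C\delta .$$

Together with $|\hat x_{ik}-x_{ik}|\le\Lambda$, this gives $[\hat x_{\cdot k}]_5\le C$. Hölder's inequality with exponents $5/4$ and $5$, and then (6), prove (i).

*Step 4: rows of moderate scale.* The variable $\sigma$ is unbounded, and $1-F(t)\ge\mathbb P(\sigma\ge B)\{1-\Phi(t/B)\}$ for all $B,t>0$. So for every $\eta>0$ and $i\in I_b$,

$$V_{ik}\ge c_{b,\eta}\,e^{-\eta z_{ik}^2}.$$

For $\eta$ small enough, all these entries are regular, $\xi_{ik}\le n^{1/5}$, and $\mathrm E[\xi_{ik}^2\mathbf 1_{i\in I_b}]\le C_b$. Now (9) and (T4) give the two bounds on $e_{ik}$ in (iii). They imply $\hat z_i'\Omega_0\hat z_i=q(1+o(1))$. Lemma 1(ii) then gives $\sigma_i^2u(\hat r_i)=h(\hat r_i)/(\hat z_i'\Omega_0\hat z_i)=1+o(1)$. □

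### A.2 Uniform bounds for the latent Gaussian sample

Call a symmetric matrix $H$ *admissible* if $\Sigma_0+H$ has spectrum in $[1/(2\kappa),2\kappa]$. To such a matrix we attach:

- the set $L=\{j:|H_j|_1\le1/\delta\}$;
- the coordinate projection $P$ onto $L$;
- the matrix $M$, equal to $\{(\Sigma_0+H)_{LL}\}^{-1}$ on $L\times L$ and to zero elsewhere.

By the definition of $L$,

$$|L^c|\le\delta\|H\|_1,\qquad \delta^2\|HP\|_{1,2}^2\le\delta\|H\|_1 . \tag{10}$$

The block inversion formula shows that

$$0\preceq(\Sigma_0+H)^{-1}-M\preceq2\kappa I,\qquad \operatorname{rank}\{(\Sigma_0+H)^{-1}-M\}\le|L^c|. \tag{11}$$

**Lemma 4** *Let $z_1,\dots,z_N$ be i.i.d. $N(0,\Sigma_0)$, with $n/2\le N\le n$. Let $G$ have rows $z_i'\Omega_0/\sqrt N$, and set $W=G'G-\Omega_0$. With high probability:*

*(i) $\|W\|_\infty\le C\delta$, and $\|GB\|_F\le C\mathcal N(B)$ for every $B$.*

*(ii) For every admissible $H$, $\ \langle W,HMH\rangle\ge-C\|H\|_F(\delta\|H\|_1)^{1/2}$.*

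*(iii) Let $P$ be any coordinate projection of rank at least $q/2$, let $B$ be any $q\times q$ matrix with zero diagonal, and let $\tilde z_i$ be any vectors with $\max_k|\tilde z_{ik}-z_{ik}|\le n^{-1/4}$. Then*
$$\Big\{\frac1N\sum_i\operatorname{dist}^2(B'\Omega_0z_i,\mathbb RP\tilde z_i)\Big\}^{1/2}\ge c\|B\|_F-C\delta\|B\|_{1,2}.$$

**Proof** Part (i) follows from (T4), (T2) and (T1).

*Part (ii).* If $\|H\|_1<\delta$, the claim follows from $W\succeq-\Omega_0$ and $\|H\|_F\le\|H\|_1$.

For an integer $m\ge1$, consider the admissible $H$ with $m\delta\le\|H\|_1<(m+1)\delta$. Partition them into cells according to $L$ and to the integer matrix obtained by rounding $H/\delta$ towards zero. That matrix has $\ell_1$ norm at most $m$, and $|L^c|\le m$. So there are at most $(2q^2+1)^m(q+1)^m\le q^{4m}$ cells.

In each cell fix an element $H_0$, with associated matrix $M_0$. Put $t=\delta\sqrt m$. Any $H$ in the cell satisfies $\|H-H_0\|_\infty\le2\delta$ and $\|H-H_0\|_1\le4m\delta$. With (10), this gives

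$$\|H-H_0\|_F+\mathcal N((H-H_0)P)\le Ct. \tag{12}$$

We claim that, for any matrix $V$ with $q$ columns,

$$\|VHM^{1/2}\|_F\ge\|VH_0M_0^{1/2}\|_F-C\|V(H-H_0)P\|_F-C\|VH_0M_0(H-H_0)P\|_F . \tag{13}$$

Since $M^{1/2}=PM^{1/2}$, replacing the factor $H$ by $H_0$ costs at most the second term on the right. Next, convexity of matrix inversion gives $M\succeq M_0-M_0(H-H_0)M_0$. With $x=\|VH_0M_0^{1/2}\|_F$, it follows that

$$\|VH_0M^{1/2}\|_F^2\ge x^2-Cx\,\|VH_0M_0(H-H_0)P\|_F,$$

which proves (13).

For each cell, define

$$\zeta_1=\|\Omega_0^{1/2}H_0M_0^{1/2}\|_F-\|GH_0M_0^{1/2}\|_F,\qquad \zeta_2=\sup_{H\text{ in the cell}}\|GH_0M_0(H-H_0)P\|_F .$$

All the deterministic factors have bounded spectral norm. So $\zeta_1$ and $\zeta_2$ are $CN^{-1/2}$-Lipschitz functions of the underlying standard Gaussian matrix.

Since $\mathrm E\,G'G=\Omega_0$, the variance bound in (T1) gives $\mathrm E\zeta_1\le CN^{-1/2}\le Ct$. Applying (T2) to $GH_0M_0$ and using (12) gives $\mathrm E\zeta_2\le Ct$. As $Nt^2\ge(m/2)\ln q$, (T1) yields

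$$\mathbb P\{\max(\zeta_1,\zeta_2)>Ct\}\le2q^{-5m}$$

for $C$ large. A union bound over cells and over $m$ shows that, with high probability, $\max(\zeta_1,\zeta_2)\le Ct$ in every cell.

Apply (13) with $V=G$, using (i) and (12). Apply it again with $V=\Omega_0^{1/2}$ and the roles of $H$ and $H_0$ exchanged. The result is

$$\|GHM^{1/2}\|_F\ge\|\Omega_0^{1/2}HM^{1/2}\|_F-Ct .$$

Taking positive parts and squaring proves (ii), because $t^2\le\delta\|H\|_1$.

*Part (iii).* Fix $\eta\in(0,1/8]$ and let $J_i=\{j:|z_{ij}|\le\eta\}$. Let $\varphi$ be the piecewise linear function equal to one on $[-\eta,\eta]$ and to zero outside $[-2\eta,2\eta]$. The map $z\mapsto q^{-1}\sum_j\varphi(z_j)$ is $1/(\eta\sqrt q)$-Lipschitz and has mean at most $1.2\eta$. By (T1), $|J_i|\le2\eta q$ for all $i$ with high probability.

The same bound at level $1/8$ shows that at least $q/4$ coordinates of $Pz_i$ exceed $1/8$ in modulus. Hence

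$$|P\tilde z_i|\ge\sqrt q/20,\qquad |(P\tilde z_i)_{J_i}|\le3\eta^{3/2}\sqrt q .$$

The projection of a vector $a$ onto $\mathbb RP\tilde z_i$ has norm at most $|a|$. Looking only at the coordinates in $J_i$, we obtain

$$\operatorname{dist}(a,\mathbb RP\tilde z_i)\ge|a_{J_i}|-60\eta^{3/2}|a| . \tag{14}$$

Take $a_i=B'\Omega_0z_i$. Let $G^{(j)}$ consist of the rows of $G$ with $|z_{ij}|\le\eta$. Then

$$N^{-1}\sum_i|(a_i)_{J_i}|^2=\sum_j|G^{(j)}B_j|^2 .$$

With high probability, each $G^{(j)}$ has at least $\eta N/2$ rows. Since $\operatorname{Cov}(\Omega_0z_i,z_i)=I$, the coordinates $k\ne j$ of $\Omega_0z_i$ are jointly independent of $z_{ij}$. Only these coordinates enter $G^{(j)}B_j$, because $B_{jj}=0$. We may thus apply (T3) conditionally on $(z_{ij})_i$ and take a union bound over $j$. This gives

$$|G^{(j)}B_j|\ge c\sqrt\eta\,|B_j|-C\delta|B_j|_1 .$$

By (14), part (i) and Minkowski's inequality, the left side of (iii) is at least

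$$c\sqrt\eta\,\|B\|_F-C\delta\|B\|_{1,2}-C\eta^{3/2}\mathcal N(B).$$

These constants do not depend on $\eta$, so a small fixed $\eta$ proves (iii). □

### A.3 Proof of Theorem 1

Part (i) follows from (1), Lemma 3(i) and $|||\Omega_0|||\le K$.

For (ii), let $\varepsilon$ be small, to be fixed at the end. Choose $b$ with $\mathbb P(1/b\le\sigma\le b)\ge1-\varepsilon/2$. With high probability, $N=|I_b|\ge(1-\varepsilon)n$. The set $I_b$ depends only on the $\sigma_i$. So Lemma 4 applies conditionally to $(z_i)_{i\in I_b}$, with constants that do not depend on $\varepsilon$. The rest of the proof is deterministic.

*Step 1: splitting $\Delta$.* Write $\Delta=D+H$, where $D$ keeps the entries in $\mathcal B$ of modulus at most $\varepsilon/\bar s$. Then $|||D|||\le\varepsilon$. Hence $\|\Sigma-(\Sigma_0+H)\|_{op}\le2\varepsilon$, and $H$ is admissible. Let $L,P,M$ be attached to $H$, and set

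$$a=\|\Delta\|_F,\qquad v=(\delta\|H\|_1)^{1/2},\qquad B=\Delta P .$$

The nonzero entries of $H$ in $\mathcal B$ exceed $\varepsilon/\bar s$ in modulus, and $\bar s\delta\to0$. Using also (10), we get

$$v^2\le\delta\|\Delta_{\mathcal B^c}\|_1+o(1)a^2,\qquad \delta\|B\|_{1,2}\le\delta\sqrt{\bar s}\,a+v=o(1)a+v. \tag{15}$$

Below, $\mathcal E$ stands for a quantity of the form $C\varepsilon a^2+C_\varepsilon v^2$. By Young's inequality, any term $C_\varepsilon av$ is at most $\mathcal E$.

*Step 2: removing the ranks.* Let $\hat G$ and $E$ have rows $\hat z_i'\Omega_1/\sqrt N$ and $e_i'/\sqrt N$, for $i\in I_b$. Then

$$\hat G-G=E\Omega_1+G(\Sigma_0-\Sigma_1)\Omega_1,$$

and $|||\Omega_1|||\le2K$ by a Neumann series. Lemma 3(iii), Lemma 4(i) and (15) give

$$\|(\hat G-G)B\|_F\le C_\varepsilon\delta\|B\|_{1,2}+C\varepsilon\mathcal N(B)\le C\varepsilon a+C_\varepsilon v. \tag{16}$$

By Lemmas 1(i) and 3(iii), the weights of Lemma 2 satisfy $\sigma_i^2u_i\ge1-C\varepsilon$ on $I_b$. The summands of $T_1$ and $T_3$ are nonnegative, so the other rows may be dropped.

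*Step 3: $T_1\ge T_2-\mathcal E$.* By (11), $\Omega\succeq(1-C\varepsilon)M$. Since $\|GB\|_F\le C(a+v)$, (16) gives

$$T_1\ge(1-C\varepsilon)\|\hat GBM^{1/2}\|_F^2\ge\operatorname{tr}(\Omega_0\Delta M\Delta)+\langle W,\Delta M\Delta\rangle-\mathcal E .$$

By (10), (11) and $\|\Delta\|_{op}\le\kappa$, we have $T_2\le\operatorname{tr}(\Omega_0\Delta M\Delta)+\mathcal E$. It remains to bound from below

$$\langle W,\Delta M\Delta\rangle=\langle W,HMH\rangle+\langle W,DM\tilde B'\rangle,\qquad \tilde B=(D+2H)P .$$

The first term is at least $-Cav$ by Lemma 4(ii). For the second, put

$$Q=I-P,\qquad \bar H=HP+Q,\qquad T=Q\{(\Sigma_0+H)M-I\}-M .$$

From $P(\Sigma_0+H)M=P$ we get $I+\bar HT=\Sigma_0M$, that is,

$$M=\Omega_0+\Omega_0\bar HT .$$

Here $\|T\|_{op}\le C$, and $\mathcal N(\bar H)+\mathcal N(\tilde B)\le C(a+v)$ by (10).

Note that $\|D\Omega_0PD\|_1\le\sum_{j,k}|\Omega_{0,jk}||D_j|_1|D_k|_1\le K\bar sa^2$ and $\|D\Omega_0PH\|_1\le\varepsilon K\|H\|_1$. Therefore

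$$|\langle W,D\Omega_0\tilde B'\rangle|\le C\delta\,(\bar sa^2+\varepsilon\|H\|_1)\le\mathcal E .$$

By Lemma 4(i) and the Cauchy–Schwarz inequality,

$$|\langle W,D\Omega_0\bar HT\tilde B'\rangle|\le C\,\mathcal N(D\Omega_0\bar H)\,\mathcal N(\tilde B)\le C\varepsilon(a+v)^2\le\mathcal E .$$

This proves $T_1\ge T_2-\mathcal E$.

*Step 4: $T_3\ge ca^2-\mathcal E$.* If $|L|<q/2$, then $a^2\le\kappa^2q\le2\kappa^2v^2$ by (10), and the claim follows from $T_3\ge0$.

Suppose $|L|\ge q/2$. Applying $P$ can only decrease distances, so

$$T_3\ge\frac1{2N}\sum_{i\in I_b}\operatorname{dist}^2(B'\Omega_1\hat z_i,\mathbb RP\hat z_i).$$

The matrix $B$ has zero diagonal, because $\Sigma$ and $\Sigma_1$ are correlation matrices. Lemma 4(iii) with $\tilde z_i=\hat z_i$, together with (15) and (16), gives

$$(2T_3)^{1/2}\ge c\|B\|_F-C\varepsilon a-C_\varepsilon v .$$

Since $\|B\|_F\ge a-\kappa|L^c|^{1/2}\ge a-\kappa v$, the claim follows.

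*Conclusion.* By Lemma 2 and Steps 3 and 4, the left side of (4) is at least $(c-C\varepsilon)a^2-C_\varepsilon v^2$, where $c$ and $C$ do not depend on $\varepsilon$. Fix $\varepsilon\le c/(2C)$ and apply (15). □

### A.4 Proof of Theorem 2

We may assume $\alpha\le1/2$. Put $\tau=\lambda/(1+4\mu/\alpha)$. For $t>0$, Assumption 3 gives

$$\lambda\ge p'(\lambda,t)\ge(\lambda-\mu t)_+\ge(\tau/\lambda)(\lambda-\mu t)\ge\tau-\alpha t/4 .$$

Hence, for $j\ne k$, the matrix $\Pi$ in (3) satisfies

$$|\Pi_{jk}|\le\lambda,\qquad \Pi_{jk}\hat\Sigma_{jk}\ge\tau|\hat\Sigma_{jk}|-\alpha\hat\Sigma_{jk}^2/4 . \tag{17}$$

Let $\Delta=\hat\Sigma-\Sigma_0$. Use (3) with $\Sigma=\Sigma_0$, and Theorem 1 with $\Sigma_1=\Sigma_0$ and $\mathcal B=\emptyset$. The condition on $\lambda$ makes $\tau/\delta$ as large as needed, so

$$\alpha\|\Delta\|_F^2+\frac\tau2\|\Delta\|_1\le\sum_{j\ne k}\big(\tau|\Delta_{jk}|-\Pi_{jk}\Delta_{jk}\big).$$

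Each summand is at most $2\lambda|\Delta_{jk}|\le\alpha\Delta_{jk}^2/2+2\lambda^2/\alpha$. If $|\Sigma_{0,jk}|\le\lambda$, then by (17) it is also at most

$$\alpha\hat\Sigma_{jk}^2/4+2\lambda|\Sigma_{0,jk}|\le\alpha\Delta_{jk}^2/2+3\lambda|\Sigma_{0,jk}| .$$

Summing gives $\alpha\|\Delta\|_F^2+\tau\|\Delta\|_1\le4\lambda^2k(\lambda)/\alpha$, which implies both bounds. □

### A.5 Proof of Theorem 3

We construct the oracle estimator by a fixed point argument, as in Ravikumar et al. (2011). We then compare every stationary point with it, as in Loh and Wainwright (2017).

Let $C_1$ be the constant of Theorem 1(i). Let $\mathcal D$ be the set of symmetric matrices $D$ supported on $\mathcal A$ with $\|D\|_\infty\le K(C_1+1)\delta$.

*Step 1: expansion of the gradient.* For $D\in\mathcal D$, put $\Sigma=\Sigma_0+D$ and $\Omega=\Sigma^{-1}$. Since $|||D|||\le C\bar s\delta=o(1)$, we have $\Sigma\in\Theta$ and $|||\Omega-\Omega_0|||\le C\bar s\delta$. Define $\beta$ and $m_i$ by

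$$\beta=q^{-1}\operatorname{tr}(D\Omega),\qquad \hat y_i'\Omega\hat y_i=\hat r_i(1-m_i).$$

Then $|\beta|\le C\delta$, $\beta=q^{-1}\operatorname{tr}(D\Omega_0)+o(\delta)$ and $m_i=o(1)$. Moreover,

$$m_i-\beta=\frac{\hat z_i'B\hat z_i}{\hat z_i'\Omega_0\hat z_i},\qquad B=\Omega_0D\Omega-\beta\Omega_0,$$

where $\operatorname{tr}(B\Sigma_0)=0$, $\|B\|_F\le C\delta\sqrt{q\bar s}$ and $\|B\|_1\le C\delta q\bar s$.

By Lemma 3(ii), the denominator is at least $q/3$ outside a proportion $C\delta^{4/3}$ of the rows, and

$$[m-\beta]_1\le3q^{-1}[z'Bz]_1+C\bar s\delta^2+C\delta^{4/3}.$$

By (5), the supremum over $\mathcal D$ of the first term has expectation at most $C\delta(\sqrt{\bar s/q}+\bar s\delta)$. Both $\bar s/q$ and $\bar s\delta$ are bounded by negative powers of $n$. So Markov's inequality gives, with high probability,

$$\sup_{D\in\mathcal D}\,[m-\beta]_1\le n^{-c}\delta . \tag{18}$$

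Write $S_n(\Sigma)=n^{-1}\sum_i(1+w_i)\hat x_i\hat x_i'$, where $1+w_i=u(\hat r_i(1-m_i))/u(\hat r_i)$. Lemma 1(i) gives $|w_i|\le2|m_i|$ for all $i$. For $i\in I_b$, Lemmas 1(ii) and 3(iii) give

$$1+w_i=\frac{1+O_b(1/q)}{1-m_i}.$$

Since $1/q=o(\delta)$, it follows that

$$|w_i-\beta|\le C|m_i-\beta|+o(\delta)+C\delta\,\mathbf 1_{i\notin I_b}.$$

By (18), Lemma 3(i) and the Cauchy–Schwarz inequality,

$$\|S_n(\Sigma)-(1+\beta)S_n(\Sigma_0)\|_\infty\le\Lambda n^{-c}\delta+o(\delta)+C\delta\,(1-|I_b|/n)^{1/2}.$$

Here $C$ does not depend on $b$. For a large fixed $b$, the right side is, with high probability, as small a multiple of $\delta$ as we wish. Up to such an error in $\|\cdot\|_\infty$,

$$\Sigma-S_n(\Sigma)=\Sigma_0-S_n(\Sigma_0)+D-\beta\Sigma_0,$$

and this matrix has entries of order $\delta$. Insert it in (1) and use $|||\Omega-\Omega_0|||=o(1)$. For all $D\in\mathcal D$, we obtain

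$$\nabla\mathbb G_n(\Sigma_0+D)=\nabla\mathbb G_n(\Sigma_0)+\mathcal J(D)+\mathcal R(D),\qquad \|\mathcal R(D)\|_\infty\le\delta. \tag{19}$$

*Step 2: the oracle estimator.* By Assumption 4, $D\mapsto\mathcal J(D)_{\mathcal A}$ is invertible on the symmetric matrices supported on $\mathcal A$. Its inverse $\mathcal J_{\mathcal A}^{-1}$ has norm at most $K$ for $\|\cdot\|_\infty$. The continuous map

$$D\mapsto-\mathcal J_{\mathcal A}^{-1}\{\nabla\mathbb G_n(\Sigma_0)+\mathcal R(D)\}_{\mathcal A}$$

therefore sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point $D^*$. By (19), $\Sigma^*=\Sigma_0+D^*$ satisfies

$$\nabla\mathbb G_n(\Sigma^*)_{\mathcal A}=0,\qquad \|\nabla\mathbb G_n(\Sigma^*)\|_\infty\le C\delta .$$

Theorem 1(ii) is uniform in $\Sigma_1$, so it applies with $\Sigma_1=\Sigma^*$ and $\mathcal B=\mathcal A$. For every $\Sigma\in\Theta$, with $\Delta=\Sigma-\Sigma^*$, it gives

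$$\langle\nabla\mathbb G_n(\Sigma),\Delta\rangle\ge\alpha\|\Delta\|_F^2-C\delta\|\Delta_{\mathcal A^c}\|_1 . \tag{20}$$

If $\Delta\ne0$ is supported on $\mathcal A$, (20) shows that $\mathbb G_n$ increases strictly along the segment from $\Sigma^*$ to $\Sigma$. Thus $\Sigma^*$ is the unique oracle estimator. The stated error bounds hold for it because $D^*\in\mathcal D$.

*Step 3: uniqueness.* The signal condition gives $|\Sigma^*_{jk}|\ge(\gamma+4/\alpha)\lambda$ on $\mathcal A$, so the off-diagonal support of $\Sigma^*$ is $\mathcal A$. Let $\hat\Sigma$ be any stationary point, and put $\Delta=\hat\Sigma-\Sigma^*$.

For off-diagonal $(j,k)\notin\mathcal A$, (17) gives $\Pi_{jk}\Delta_{jk}\ge\tau|\Delta_{jk}|-\alpha\Delta_{jk}^2/4$.

For $(j,k)\in\mathcal A$, either $\Pi_{jk}=0$, or $|\hat\Sigma_{jk}|\le\gamma\lambda$ and then $|\Delta_{jk}|\ge4\lambda/\alpha$. In both cases $\Pi_{jk}\Delta_{jk}\ge-\alpha\Delta_{jk}^2/4$.

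Combining these bounds with (3) and (20),

$$0\ge\langle\nabla\mathbb G_n(\hat\Sigma)+\Pi,\Delta\rangle\ge\frac{3\alpha}4\|\Delta\|_F^2+(\tau-C\delta)\|\Delta_{\mathcal A^c}\|_1 .$$

The condition on $\lambda$ gives $\tau\ge C\delta$, so $\hat\Sigma=\Sigma^*$. A stationary point exists because $\Theta$ is compact. □
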